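# Linear Coded Caching in the Finite File Size Regime: A Square-Root Lower Bound and Nearly Matching Decentralized Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Cui, Liu and Caire proposed decentralized coded caching schemes in which $L$ users take their caches from a base of $K$ cache contents. The load gain of these schemes is at most logarithmic in the file size $F$. We study how far it can be improved with linear delivery, meaning that the server sends linear combinations of data units and each decoder is affine in the received message.

Our main result is a lower bound that holds for every placement, coded or uncoded, over every finite field. With $N\ge L$ files and caches of $M$ files, the server must send at least $\sqrt{(1-M/N)L/5}$ data units in the worst case. We deduce that the load gain is at most $\min\{K,L,F\sqrt{5L}\}$, and that order-optimality at fixed $M/N$ requires $F=\Omega(\sqrt L)$.

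We then show that the exponents are sharp. For each $\varepsilon>0$ and large $K$, we construct one base that comes within a factor $O(K^\varepsilon)$ of the gain bound for all $L\le N$, at fixed $M/N$. The construction assumes $N\ge K$, that $\ln(NF)$ is at most a small power of $K$, and that either the characteristic exceeds a constant depending on $\varepsilon$ or $F$ is bounded.

**Keywords:** Coded caching, coded placement, linear delivery, finite file size analysis, polynomial method.

## I. Introduction

Caches at end users can reduce the traffic on a shared link in two ways. They serve part of each request locally, and they allow one coded transmission to serve several users. Maddah-Ali and Niesen [1], [2] showed that, with $N$ files and caches of $M$ files, the second effect keeps the load below $N/M$ files for any number $L$ of users. Their schemes split each file into exponentially many packets. Shanmugam *et al.* [3] showed that the decentralized scheme of [2] loses nearly all of its gain when the files are short.

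In [4], Jin *et al.* address this problem with a *cache content base*. This is a list of $K$ cache contents, from which the users choose randomly or sequentially. With file size $F=\binom{K}{KM/N}$, their load gain over uncoded caching is at most $1+KM/N$, and it tends to this value as $L$ grows. The gain is therefore at most $1+\ln F/\ln(N/M)$.

Later work reduced the file size, mostly through placement delivery arrays [5]. Using the graphs of [6], Shanmugam, Tulino and Dimakis [7] obtain load $L^\varepsilon$ with $F=L$. Chen, Shanmugam and Dimakis [8] use such schemes as cache content bases, and obtain a file size polynomial in the gain. Recent arrays with linear file size appear in [9], [10]. The gain of an array is at most $F$, because a transmission contains at most one packet from each row. Outside this class, [11] studies random caching of unsplit files, and [12] reduces the file size by linear coded placement.

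The lower bounds on the file size that we know of restrict the placement. The bound in [3] concerns symmetric random uncoded placement with clique cover delivery. Shangguan, Zhang and Ge [13] rule out constant load with linear file size for placement delivery arrays. The minrank bound of [14] allows any scalar linear delivery, but assumes random uncoded side information. Bounds for arbitrary placement, such as those in [1], [15], do not depend on $F$ and so cannot exceed $N/M$.

These results leave open whether a well-designed coded placement and linear delivery can give a bounded load with a bounded file size. We show that they cannot. Our contributions are as follows.

- We prove that every scheme with linear delivery and $N\ge L$ has worst-case load at least $\sqrt{(1-M/N)L/5}\,/F$. The caches may mix different files in any way, and all coding coefficients may depend on all requests. To our knowledge, no lower bound growing with $L$ has been published for this class.
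- We prove a bound of the same order, at fixed $M/N$, for all but an exponentially small fraction of the request vectors.
- We construct a cache content base, independent of $L$, with load at most $K^\varepsilon\max\{1,L/K,\sqrt L/F\}$. This requires large $K$, large characteristic, and mild conditions on $M/N$ and the library size (Theorem 3). Under these conditions, with $N\ge L$ and fixed $M/N$, the best load gain under linear delivery is $\min\{K,L,F\sqrt L\}$ up to a factor $O(K^\varepsilon)$.

The lower bound uses the linear independence method [16]. We multiply one decoding identity from each user. All the identities involve the same encoding matrix, and this saves a factor of about $L!$ in a dimension count. A similar saving appears in bounds on monotone subsequences [17] and on polynomial identities [18].

The construction borrows the sphere argument of Behrend [19], the use of concentration in [6], and batch codes built from expanders [20]. Derivatives of a database polynomial were used for private retrieval in [21]. The observation that many requests at one cache can replace file splitting appears in [22].

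## II. Problem Setting

We use the shared-link model of [2], [4]. A server holds $N$ files $W_1,\dots,W_N$, each consisting of $F$ indivisible data units. A data unit is an element of a finite field $\mathbb F_q$. The library is thus a vector $W\in\mathbb F_q^{NF}$, whose coordinates we call *positions*.

In the placement phase, user $l\in\{1,\dots,L\}$ stores $Z_l=\phi_l(W)$. The caching function $\phi_l$ is arbitrary, except that it takes at most $q^{MF}$ values. We assume $0<M<N$ and write
$$\gamma\triangleq 1-M/N.$$
A scheme has a *cache content base of cardinality $K$* if all $\phi_l$ come from a list of $K$ functions.

In the delivery phase, the users make requests $\mathbf d=(d_1,\dots,d_L)\in\{1,\dots,N\}^L$, which need not be distinct. The requests and the caching functions are known to everyone. As usual, the cost of announcing them is not counted.

**Definition 1 (Linear Delivery).** A scheme has *linear delivery* if, for every $\mathbf d$, the server sends $Y=E_{\mathbf d}W$ for some matrix $E_{\mathbf d}$, and every user $l$ recovers its file as
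$$W_{d_l}=A_{l,\mathbf d}(Z_l)\,Y+v_{l,\mathbf d}(Z_l)\qquad\text{for all }W. \tag{1}$$
The matrix $A_{l,\mathbf d}$ and the vector $v_{l,\mathbf d}$ are arbitrary functions of $Z_l$.

If $\phi_l$ is linear, then (1) is no restriction on the decoder. Indeed, decodability implies that $W_{d_l}$ vanishes on $\ker\phi_l\cap\ker E_{\mathbf d}$, so $W_{d_l}$ is a linear function of $(Z_l,Y)$. A scheme that combines long packets with scalar coefficients also works for packets of one data unit. Our lower bounds apply to it with $F$ equal to the number of packets per file.

Let $R(\mathbf d)F$ be the number of rows of $E_{\mathbf d}$. The *load* is $R\triangleq\max_{\mathbf d}R(\mathbf d)$, averaged over the placement if the placement is random. The *load gain* is $g\triangleq\gamma L/R$. Our lower bounds hold for each realization of a random placement.

## III. Decentralized Coded Caching Schemes

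This section describes the schemes that show the lower bound to be nearly tight. The proof of the lower bound does not depend on it.

### A. Cache Content Base

Fix an integer $\alpha\ge2$, and set
$$H\triangleq2^\alpha,\qquad Q\triangleq\alpha H,\qquad \mathcal Q\triangleq\{0,\dots,Q-1\}.$$
The base consists of several *layers*. A layer is specified by integers $D\ge1$ and $0\le D_0\le D$, and we write
$$b\triangleq Q^{D_0},\qquad f\triangleq Q^{D-D_0}.$$
If $D_0<D$, we require the characteristic of $\mathbb F_q$ to be at least $Q$. For a polynomial $P$, let $P[\mathbf m;\mathbf t]$ denote the coefficient of $\prod_i(z_i-t_i)^{m_i}$ in its expansion at the point $\mathbf t$.

*1) Labels.* A label is a pair $x=(\mathbf s,\mathbf t)$ with $\mathbf s\in\{1,\dots,H\}^D$ and $\mathbf t\in\{0\}^{D_0}\times\mathcal Q^{D-D_0}$. We use a largest set $\mathcal X$ of labels in which any two distinct members satisfy
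$$\|\mathbf s\|=\|\mathbf s'\|,\qquad \tfrac12\|\mathbf s-\mathbf s'\|^2+|\{i:t_i\ne t_i'\}|>D/\alpha. \tag{2}$$
Norms and inner products are taken over the reals. An index $\mathbf m\in\mathcal Q^D$ is *typical* for $x$ if
$$\Big|\langle\mathbf s,\mathbf m\rangle-\frac{Q-1}{2}\sum_i s_i\Big|\le\frac{D}{2\alpha}
\qquad\text{and}\qquad |\{i:m_i<H\}|\le\frac{2D}{\alpha}. \tag{3}$$

*2) Blocks.* Cut the library into $B=\lceil NF/f\rceil$ consecutive blocks of $f$ data units, padding the last block with zeros. Regard each block $w$ as a polynomial in $z_{D_0+1},\dots,z_D$ of degree less than $Q$ in each variable. The $b$ elements of $\mathcal Q^{D_0}$ are called *classes*. Each block $w$ has a list $\Lambda(w)$ of classes, supplied by Lemma 4 below.

*3) Stored data.* Let $x=(\mathbf s,\mathbf t)$, and let $\bar{\mathbf t}$ consist of the last $D-D_0$ coordinates of $\mathbf t$. Label $x$ stores $w[\bar{\mathbf m};\bar{\mathbf t}]$ whenever $(\mathbf c,\bar{\mathbf m})$ is atypical for $x$ for some $\mathbf c\in\Lambda(w)$. If $D_0=D$, the blocks are single data units and the stored data are uncoded.

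In each layer, retain the
$$K'\triangleq\min\{K,\lceil|\mathcal X|/2\rceil\}$$
labels that store the least data, and number them $0,\dots,K'-1$. Cache content $k\in\{1,\dots,K\}$ holds the data of label number $k\bmod K'$ from every layer. The set of layers is specified in Appendix E and does not depend on $L$.

### B. Random and Sequential Placement

We use the two placement rules of [4]. In the *random scheme*, each user independently takes a uniformly chosen cache content. In the *sequential scheme*, the users take the cache contents in cyclic order. Neither rule requires knowledge of $L$.

### C. Delivery

The server selects one layer, depending on $L$. It pools the blocks needed by all users that have the same label in this layer, and then works in rounds.

In each round, it takes up to $\lceil b/2\rceil$ undelivered blocks for each label $x$ and assigns them distinct classes from their lists. Lemma 4 guarantees that this is possible. Let $w_{x,\mathbf c}$ be the block assigned to class $\mathbf c$, or zero if there is none, and put
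$$P_x\triangleq\sum_{\mathbf c}z_1^{c_1}\cdots z_{D_0}^{c_{D_0}}\,w_{x,\mathbf c}.$$

For each label $x$ and coordinate $i$, define a linear operator $T_{x,i}$ acting on the variable $z_i$.

- For $i\le D_0$, it maps $z_i^m$ to $z_i^{m-s_i}$ if $m\ge s_i$, and to $0$ otherwise.
- For $i>D_0$, it differentiates $s_i$ times and then multiplies by $\ell_{t_i}(z_i)$. Here $\ell_t$ is the polynomial of degree $Q-1$ that equals $1$ at $t$ and $0$ at the other points of $\mathcal Q$.

Write $x_I\triangleq(s_i,t_i)_{i\in I}$. For every $I\subseteq\{1,\dots,D\}$ with $|I|\le2D/\alpha$, and every possible value $\xi$ of $x_I$, the server sends the coefficients of
$$Y_{I,\xi}\triangleq\sum_{x\in\mathcal X:\ x_I=\xi}\Big(\prod_{i\notin I}T_{x,i}\Big)P_x. \tag{4}$$

**Example 1 (Separation of Interference).** The mechanism is visible with one variable and two points. If $Y=(1-z)P_0'+zP_1'$, then
$$Y[m-1;0]=mP_0[m;0]-(m-1)P_0[m-1;0]+(m-1)P_1[m-1;0].$$
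The unwanted polynomial $P_1$ contributes only at an index below the wanted index $m$. In many variables, condition (2) makes this displacement larger than the width of the typical set. All interference then falls on cached coefficients.

## IV. Preliminaries

The first two lemmas apply to every scheme with linear delivery.

**Lemma 1 (Test Vectors).** For each user $l$, there are a set $\mathcal J_l$ of at least $\gamma NF$ positions and vectors $u_{l,j}\in\mathbb F_q^{NF}$, $j\in\mathcal J_l$, that depend only on $\phi_l$ and have the following property. For every $\mathbf d$ and every $j\in\mathcal J_l$ lying in file $d_l$, there is a row vector $a$ such that
$$aE_{\mathbf d}u_{l,j'}=\mathbf 1[j=j']\qquad\text{for all }j'\in\mathcal J_l. \tag{5}$$

Let $\mathcal S$ be a set of users and let $r\ge0$ be an integer. Call a tuple $(j_l)_{l\in\mathcal S}\in\prod_{l\in\mathcal S}\mathcal J_l$ *$r$-servable* if there is a request vector $\mathbf d$ with $R(\mathbf d)F\le r$ such that $j_l$ lies in file $d_l$ for all $l\in\mathcal S$.

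**Lemma 2 (Number of Servable Tuples).** If $|\mathcal S|=h\ge1$, the number of $r$-servable tuples is at most
$$r^h\binom{rNF+h-1}{h}\le(NF)^h\Big(\frac{er^2}{h}+\frac{er}{2NF}\Big)^h. \tag{6}$$

*Proof.* Both lemmas are proved in Appendix A. ∎

The next two lemmas concern one layer of the proposed schemes.

**Lemma 3 (One Round).**

(i) $|\mathcal X|\ge Q^Df\big/\big(DQ^2(40\alpha)^D\big)$.

(ii) For each label, the fraction of atypical indices is at most $\delta\triangleq3\exp\big(-D/(2Q^4)\big)$.

(iii) The messages (4) contain at most $2^{10D}Q^D$ data units.

(iv) A user with label $x$ recovers $P_x$ linearly from these messages and its cache.

*Proof.* See Appendix B. ∎

**Lemma 4 (Class Lists).** Suppose $f\le NF$, and let $\nu\triangleq\lceil\log_2(4Bb)\rceil$. There are lists $\Lambda(w)$ such that

(i) any set of at most $\lceil b/2\rceil$ blocks can be assigned distinct classes from their lists, and

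(ii) at least half of the labels in $\mathcal X$ store at most $8\nu\delta NF$ data units each.

*Proof.* See Appendix C. ∎

## V. Load Analysis

We first bound the load of an arbitrary scheme with linear delivery from below. We then bound the loads of the proposed schemes from above.

### A. Lower Bounds

**Theorem 1 (Load under Linear Delivery).** For all $N,L,F$ and $M\in(0,N)$, and over every finite field, every scheme with a fixed placement and linear delivery satisfies
$$\frac{e(RF)^2}{L}+\frac{eR}{2N}\ge1-\frac MN. \tag{7}$$
If $N\ge L$, then for fixed or random placement,
$$R\ge\frac1F\sqrt{\frac{(1-M/N)L}{5}}. \tag{8}$$

*Proof.* See Appendix D. ∎

Theorem 1 is not asymptotic, and enlarging the field does not weaken it. For example, let $N=L=10^6$ and $M/N=1/10$. With unlimited file size, the load of [2] is below $9$. With $F=1$, every scheme with linear delivery has load above $424$.

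The next theorem shows that the bound is not caused by a few unusual request vectors.

**Theorem 2 (Load for Almost All Requests).** Let $N\ge L$, and let the requests be independent and uniform. Every scheme with linear delivery satisfies
$$\Pr\Big[R(\mathbf d)\le\frac{\gamma\sqrt L}{8F}\Big]\le2e^{-\gamma L/8}.$$

*Proof.* See Appendix D. ∎

### B. Loads of the Proposed Schemes

**Theorem 3 (Loads of the Random and Sequential Schemes).** For every $\varepsilon\in(0,1)$, there are constants $\eta>0$, $Q$ and $K_0$ with the following property. Suppose
$$K\ge K_0,\qquad N\ge K,\qquad NF\le\exp(K^\eta),\qquad M/N\ge K^{-\eta}. \tag{9}$$

(i) If the characteristic of $\mathbb F_q$ is at least $Q$, there is a base of $K$ linear cache contents for which both schemes satisfy, for every $L$,
$$R\le K^\varepsilon\max\Big\{1,\frac LK,\frac{\sqrt L}{F}\Big\}.$$

(ii) Over every finite field, the same holds with uncoded cache contents and with $\sqrt{L/F}$ in place of $\sqrt L/F$.

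*Proof.* See Appendix E. ∎

The constant $K_0$ is very large. Theorem 3 shows that the exponents in our bounds are sharp, but it does not give a practical scheme for small systems.

## VI. Load Gain Analysis

We now express the results in terms of the load gain and the required file size.

### A. Load Gain

**Theorem 4 (Load Gain with a Cache Content Base).** Let $N\ge L$.

(i) Every scheme with linear delivery and a cache content base of cardinality $K$ satisfies
$$g\le\min\{K,\ L,\ F\sqrt{5\gamma L}\}.$$

(ii) Under the assumptions of Theorem 3(i), both proposed schemes satisfy
$$g\ge\gamma K^{-\varepsilon}\min\{K,\ L,\ F\sqrt L\}.$$

*Proof.* See Appendix F. ∎

For bounded $F$, Theorem 3(ii) gives statement (ii) over every finite field, up to a constant factor. The binary field is included.

At fixed $F$ and $M/N$, the gain of [4] stays bounded as $L$ grows, and so does the gain of any placement delivery array. Theorem 4 shows that the limit under linear delivery is instead $L^{1/2+o(1)}$, for libraries of polynomial size. A base of about $\sqrt L$ cache contents suffices to reach this exponent, and a polynomially smaller base does not.

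### B. Required File Size

Let $R_\infty\triangleq(N/M-1)(1-\gamma^L)$. This is the load that the schemes of [2] and [4] approach as the file size grows.

**Corollary 1 (File Size for Order-Optimality).** If $N\ge L$, every scheme with linear delivery and $R\le\kappa R_\infty$ has
$$F\ge\frac{M}{\kappa N}\sqrt{\frac L5}.$$

*Proof.* See Appendix F. ∎

Conversely, Theorem 3(i) with $K=L$ gives load at most $L^\varepsilon$ at $F=\lceil\sqrt L\rceil$. Thus, at fixed $M/N$ and with the field chosen freely, $1/2$ is the exact file size exponent for load $L^{o(1)}$ under linear delivery. We do not claim that a constant $\kappa$ is achievable at this file size.

## VII. Conclusion

We proved that, at fixed $M/N$ and with $N\ge L$, linear delivery must send $\Omega(\sqrt L)$ data units, whatever the caches contain. Together with a new cache content base, this determines how far the load gain of [4] can be improved under linear delivery, up to a factor $O(K^\varepsilon)$ under the conditions of Theorem 3(i).

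Three questions remain. The lower bound does not cover nonlinear delivery. For growing $F$, our bounds do not match in small characteristic or under uncoded placement. Finally, we do not know how much of the factor $K^\varepsilon$ is necessary.

## Appendix A: Proof of Lemma 1 and Lemma 2

### Proof of Lemma 1

Since $\phi_l$ takes at most $q^{MF}$ values, some value $\zeta$ has a preimage $\Omega$ of size at least $q^{\gamma NF}$. Let $U$ be the span of the differences of elements of $\Omega$. Then $|U|\ge|\Omega|$, so $\dim U\ge\gamma NF$.

Subtract two instances of (1) with libraries in $\Omega$, and extend by linearity. This gives
$$A_{l,\mathbf d}(\zeta)E_{\mathbf d}u=u_{d_l}\qquad\text{for all }u\in U, \tag{10}$$
where $u_{d_l}$ is the restriction of $u$ to file $d_l$.

Take a basis of $U$ in reduced echelon form, and let $\mathcal J_l$ be its set of pivot positions. Let $u_{l,j}$ be the basis vector with pivot $j$. Then $u_{l,j'}(j)=\mathbf 1[j=j']$ for $j,j'\in\mathcal J_l$. Given $j$ in file $d_l$, let $a$ be the row of $A_{l,\mathbf d}(\zeta)$ corresponding to $j$. Equation (10) gives (5). ∎

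### Proof of Lemma 2

If $r=0$, then (5) shows that no tuple is servable. Assume $r\ge1$.

Let $\mathsf E$ be an $r\times NF$ matrix of indeterminates. For each $l\in\mathcal S$, let $\mathsf a_l$ be a row of $r$ further indeterminates. To each tuple $\mathbf j'\in\prod_{l\in\mathcal S}\mathcal J_l$, associate the polynomial
$$\Phi_{\mathbf j'}\triangleq\prod_{l\in\mathcal S}\big(\mathsf a_l\,\mathsf E\,u_{l,j_l'}\big).$$

First, we show that the polynomials of the servable tuples are linearly independent. Let $\mathbf j$ be $r$-servable, and let $\mathbf d$ be a request vector witnessing this. Substitute $E_{\mathbf d}$ for $\mathsf E$. For each $\mathsf a_l$, substitute the row given by Lemma 1 for $(l,\mathbf d,j_l)$. Pad with zeros if $E_{\mathbf d}$ has fewer than $r$ rows. By (5), the value of $\Phi_{\mathbf j'}$ at this point is
$$\prod_{l\in\mathcal S}\mathbf 1[j_l=j_l']=\mathbf 1[\mathbf j=\mathbf j'].$$
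Hence the coefficient of $\Phi_{\mathbf j}$ in any vanishing linear combination is zero.

Next, we count monomials. Each $\Phi_{\mathbf j'}$ is linear in every $\mathsf a_l$, and homogeneous of degree $h$ in the $rNF$ entries of $\mathsf E$. The space of such polynomials has dimension
$$r^h\binom{rNF+h-1}{h}.$$
This proves the first bound in (6).

Finally, the AM–GM inequality and $h!\ge(h/e)^h$ give
$$\binom{rNF+h-1}{h}=\frac1{h!}\prod_{i=0}^{h-1}(rNF+i)\le\Big(\frac{e(rNF+h/2)}{h}\Big)^h,$$
which proves the second bound. ∎

## Appendix B: Proof of Lemma 3

We use the inequality $Q\le4^\alpha$ throughout.

### Proof of Statement (i)

There are $H^Df$ labels, and $\|\mathbf s\|^2$ takes at most $DQ^2$ values. Keep the labels with the most frequent value.

Fix one of these labels. Any label that violates the inequality in (2) with it satisfies $\|\mathbf s-\mathbf s'\|^2\le D$ and $|\{i:t_i\ne t_i'\}|\le D/\alpha$. The number of such $\mathbf s'$ is at most
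$$\sum_{\mathbf y\in\mathbb Z^D}2^{D-\|\mathbf y\|^2}=\Big(2\sum_{j\in\mathbb Z}2^{-j^2}\Big)^D\le5^D.$$
The number of such $\mathbf t'$ is at most $2^DQ^{D/\alpha}\le8^D$. A greedy selection therefore gives at least $H^Df/(DQ^240^D)$ labels. Substituting $H=Q/\alpha$ proves (i).

### Proof of Statement (ii)

Let $\mathbf m$ be uniform on $\mathcal Q^D$. The terms $s_im_i$ are independent and lie in intervals of length at most $HQ$. By Hoeffding's inequality, the first condition in (3) fails with probability at most
$$2\exp\Big(-\frac{2(D/2\alpha)^2}{DH^2Q^2}\Big)=2\exp\Big(-\frac{D}{2Q^4}\Big).$$
Each event $m_i<H$ has probability $1/\alpha$. The second condition therefore fails with probability at most $\exp(-2D/\alpha^2)\le\exp(-D/(2Q^4))$.

### Proof of Statement (iii)

There are at most $2^D$ sets $I$. For each of them, there are at most $(Q^2)^{2D/\alpha}\le2^{8D}$ values of $\xi$. Each $Y_{I,\xi}$ has degree less than $2Q$ in every variable, so it has at most $(2Q)^D$ coefficients. The product of these bounds is $2^{10D}Q^D$.

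### Proof of Statement (iv)

Let $x=(\mathbf s,\mathbf t)$. The first $D_0$ coordinates of $\mathbf t$ are zero, so for every label $x'$,
$$P_{x'}[(\mathbf c,\bar{\mathbf m});\mathbf t]=w_{x',\mathbf c}[\bar{\mathbf m};\bar{\mathbf t}].$$
A block assigned to class $\mathbf c$ has $\mathbf c$ in its list. Hence the user knows $P_{x'}[\mathbf m';\mathbf t]$ for every $x'$ and every $\mathbf m'$ that is atypical for $x$.

We recover the typical coefficients $P_x[\mathbf m;\mathbf t]$ in increasing order of $\sum_i m_i$. Given a typical $\mathbf m$, let $I=\{i:m_i<H\}$. By (3), the polynomial $Y_{I,x_I}$ has been sent. Define
$$n_i=\begin{cases}m_i,&i\in I,\\ m_i-s_i,&i\notin I.\end{cases}$$
These integers are nonnegative because $s_i\le H$. Consider the coefficient $Y_{I,x_I}[\mathbf n;\mathbf t]$.

The operator $T_{x',i}$ maps $(z_i-t_i)^{m_i'}$ to a combination of powers of $z_i-t_i$ with exponents at least $m_i'-s_i'+\mathbf 1[t_i\ne t_i']$. Therefore $P_{x'}[\mathbf m';\mathbf t]$ can contribute only if
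$$m_i'\le m_i-s_i+s_i'-\mathbf 1[t_i\ne t_i']\qquad\text{for all }i. \tag{11}$$
For $i\in I$, this holds because $m_i'=m_i$ and $x_I'=x_I$. We consider two cases.

1) Suppose $x'\ne x$. Since $\|\mathbf s\|=\|\mathbf s'\|$, we have $\langle\mathbf s,\mathbf s-\mathbf s'\rangle=\frac12\|\mathbf s-\mathbf s'\|^2$. Multiply (11) by $s_i\ge1$, sum over $i$, and apply (2):
$$\langle\mathbf s,\mathbf m'\rangle\le\langle\mathbf s,\mathbf m\rangle-\tfrac12\|\mathbf s-\mathbf s'\|^2-|\{i:t_i\ne t_i'\}|<\langle\mathbf s,\mathbf m\rangle-\frac D\alpha.$$
Thus $\mathbf m'$ violates the first condition in (3). The user knows this contribution and subtracts it.

2) Suppose $x'=x$. Then (11) gives $\mathbf m'\le\mathbf m$ coordinatewise. Every term with $\mathbf m'\ne\mathbf m$ is either cached or already recovered. The remaining term is $P_x[\mathbf m;\mathbf t]$ multiplied by
$$\prod_{i\notin I,\ i>D_0}\frac{m_i!}{(m_i-s_i)!}.$$
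This product is empty if $D_0=D$. Otherwise it is nonzero, because each $m_i<Q$ and the characteristic is at least $Q$.

The user therefore obtains $P_x[\mathbf m;\mathbf t]$ by linear operations. ∎

## Appendix C: Proof of Lemma 4

Form each list by drawing $\nu$ classes independently and uniformly.

If (i) fails, Hall's theorem gives $j$ blocks, with $2\le j\le\lceil b/2\rceil$, whose lists lie in a set of $j-1\le b/2$ classes. The probability of this event is at most
$$\sum_{j\ge2}B^jb^j2^{-\nu j}\le\sum_{j\ge2}4^{-j}=\frac1{12}.$$

By Lemma 3(ii), a fixed label stores at most $\nu\delta Bf\le2\nu\delta NF$ data units in expectation. By Markov's inequality, it stores more than $8\nu\delta NF$ with probability at most $1/4$. A second application shows that (ii) fails with probability at most $1/2$. Since $1/12+1/2<1$, suitable lists exist. ∎

## Appendix D: Proof of Theorem 1 and Theorem 2

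### Proof of Theorem 1

Fix the placement and let $r=RF$. Take $\mathcal S$ to be the set of all users. Every tuple in $\prod_l\mathcal J_l$ is $r$-servable, since user $l$ may request the file containing $j_l$. Lemmas 1 and 2 give
$$(\gamma NF)^L\le(NF)^L\Big(\frac{er^2}{L}+\frac{er}{2NF}\Big)^L,$$
which is (7).

If $N\ge L$, then $NF\ge L$. Since $r$ is a nonnegative integer, $r\le r^2$. Hence
$$\gamma\le\frac{3e}{2}\cdot\frac{r^2}{L}\le\frac{5r^2}{L}.$$
This proves (8) for a fixed placement. Averaging proves it for a random placement. ∎

### Proof of Theorem 2

Fix the placement, and put $r=\lfloor\gamma\sqrt L/8\rfloor$ and $h=\lceil\gamma L/2\rceil$. Draw independent uniform positions $j_1,\dots,j_L$, and let $d_l$ be the file containing $j_l$. Then $\mathbf d$ has the required distribution.

The events $j_l\in\mathcal J_l$ are independent, and each has probability at least $\gamma$. By the Chernoff bound, fewer than $h$ of them occur with probability at most $e^{-\gamma L/8}$.

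If at least $h$ of them occur and $R(\mathbf d)F\le r$, then $(j_l)_{l\in\mathcal S}$ is $r$-servable for some set $\mathcal S$ of $h$ users. By Lemma 2 and $NF\ge h$, this has probability at most
$$\binom Lh\Big(\frac{3er^2}{2h}\Big)^h\le\Big(\frac{3e^2r^2L}{2h^2}\Big)^h\le\Big(\frac{6e^2}{64}\Big)^h\le e^{-h/4}\le e^{-\gamma L/8}.$$
Adding the two probabilities completes the proof. ∎

## Appendix E: Proof of Theorem 3

Choose $\alpha$ so large that $2^{10}\cdot40\alpha\le Q^{\varepsilon/2}$, and put $\eta=\varepsilon/(12Q^4\ln Q)$. For statement (i), use all layers $(D,D_0)$ with
$$K^{\varepsilon/2}/Q\le Q^D\le K. \tag{12}$$
For statement (ii), use only those with $D_0=D$. There are at most $(1+\log_2K)^2$ layers.

First, we check the cache size. In each layer $f\le K\le NF$, so Lemma 4 applies. By (9) and (12),
$$\nu\le\log_2(8NFK)\le6K^\eta,\qquad \delta\le4K^{-3\eta}.$$
Each cache content therefore holds at most $192(1+\log_2K)^2K^{-2\eta}NF$ data units. For large $K$, this is at most $K^{-\eta}NF\le MF$.

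Next, we bound the load of one layer. Let $X$ be the largest number of users sharing a label. A file meets at most $F/f+2$ blocks, so at most $2X(F/f+2)/b+1$ rounds are needed. By Lemma 3 and $bf=Q^D$,
$$R\le2^{10D}\Big(2\,\mathbb E[X]\Big(1+\frac{2f}{F}\Big)+\frac{Q^D}{F}\Big). \tag{13}$$

Each label belongs to at most $\lceil K/K'\rceil\le2K/K'$ cache contents. In the sequential scheme, $X\le\lceil L/K'\rceil$ if $L\le K$, and $X\le4L/K'$ otherwise. In the random scheme, the number $X_x$ of users with label $x$ is binomial with mean at most $2L/K'$. Jensen's inequality then gives
$$\mathbb E[X]\le\ln\sum_x\mathbb E[e^{X_x}]\le\ln K'+2(e-1)L/K',$$
where the sum is over the retained labels. In both schemes, for $K\ge3$,
$$\mathbb E[X]\le4L/K'+\ln K. \tag{14}$$

If $L\le K^\varepsilon$, the server sends the requested files directly, and both statements hold. Assume from now on that $L>K^\varepsilon$. Let $\Psi$ denote the maximum in the statement being proved. We will find a number $G\le\min\{K,L\}$ and a layer such that
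$$Q^Df\ge\frac{G}{Q^2},\qquad \max\Big\{\frac LG,\ \frac{Lf}{GF},\ \frac{Q^D}{F}\Big\}\le\Psi. \tag{15}$$

This suffices. Put $\lambda=2DQ^4(40\alpha)^D$. Lemma 3(i) and (15) give $K'\ge G/\lambda$, so (14) gives $\mathbb E[X]\le(4\lambda+\ln K)L/G$. By (13) and (15),
$$R\le2^{10D}(24\lambda+6\ln K+1)\Psi.$$
By (12) and the choice of $\alpha$, the factor multiplying $\Psi$ is $O(K^{\varepsilon/2}\ln K)$, with a constant depending only on $\varepsilon$. It is at most $K^\varepsilon$ for large $K$.

### Proof of Statement (i)

Take $G=\min\{K,L\}$. Let $Q^D$ be the largest power of $Q$ not exceeding $\min\{K,\sqrt L\}$. Let $f$ be the largest power of $Q$ not exceeding $\max\{1,G/\sqrt L\}$. Then (12) holds and $f\le Q^D$, so these values specify an available layer.

The first condition in (15) follows from
$$\min\{K,\sqrt L\}\cdot\max\{1,G/\sqrt L\}\ge G.$$
The second follows from $L/G=\max\{1,L/K\}$, $Lf/G\le\max\{L/G,\sqrt L\}$ and $Q^D\le\sqrt L$.

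### Proof of Statement (ii)

Take $G=\min\{K,L,\sqrt{LF}\}$ and $f=1$. Let $Q^D$ be the largest power of $Q$ not exceeding $G$. Then (12) holds, $Q^D\ge G/Q$, $L/G=\Psi$, and $Q^D/F\le\sqrt{L/F}$. This gives (15). ∎

## Appendix F: Proof of Theorem 4 and Corollary 1

### Proof of Theorem 4

Fix the placement. Some $h=\lceil L/K\rceil\le N$ users have the same caching function. In Lemma 1, they share one set $\mathcal J$ and one family of vectors $u_j$.

Let these users request the $h$ files containing the most positions of $\mathcal J$. Together these files contain at least $h|\mathcal J|/N\ge h\gamma F$ such positions. By (5), the corresponding vectors $E_{\mathbf d}u_j$ are linearly independent. Hence
$$R\ge\gamma\lceil L/K\rceil,$$
and this bound is preserved by averaging over the placement. It gives $g\le\min\{K,L\}$. Inequality (8) gives $g\le F\sqrt{5\gamma L}$, which completes the proof of (i).

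Statement (ii) follows by substituting Theorem 3(i) into $g=\gamma L/R$. ∎

### Proof of Corollary 1

Since $R_\infty\le\gamma N/M$, inequality (8) gives
$$F\ge\frac{\sqrt{\gamma L/5}}{\kappa\gamma N/M}\ge\frac{M}{\kappa N}\sqrt{\frac L5}.\qquad∎$$
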